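\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,booktabs,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hF}{\widehat{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{Private Heterogeneous Federated Learning Without Localization:\\ A Short Proof of Error-Optimality and Communication Efficiency}
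\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider federated learning under inter-silo record-level differential privacy (ISRL-DP), where the messages of each silo must protect each of its records. \citet{gao24} proved that, for smooth convex losses, the optimal excess risk can be reached with arbitrarily heterogeneous silos and an accelerated number of communication rounds. Their proof combines iterative localization, stability of regularized empirical risk minimization, and a multi-stage solver. We prove the same risk, communication and gradient bounds with none of these tools. The reason is that privacy already supplies the generalization that is needed. For every private algorithm with $\eps\le1$ and small $\delta$, the excess population risk is at most a constant times the sum of the excess empirical risk and the non-private rate. This takes a few lines: apply the definition of privacy to the Bregman divergence of the loss at the population minimizer. Consequently, a single run of noisy accelerated SGD on the unregularized empirical loss is error-optimal.
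\end{abstract}

\section{Introduction}
In federated learning (FL), several \textit{silos}, such as hospitals, train one model by exchanging messages with a server. A patient may trust her own hospital without trusting the server or the other hospitals. \textit{Inter-silo record-level differential privacy} (ISRL-DP) models this situation: everything that a silo sends must be differentially private (DP) with respect to its records \citep{lr23}. Since hospitals serve different populations, one wants guarantees that allow the silos to have unrelated data distributions.

\paragraph{Problem Setup.}
There are $N$ silos. Silo $i$ holds a data set $X_i$ of $n$ records drawn from an unknown distribution $\mathcal D_i$. The $Nn$ records in $\bx=(X_1,\dots,X_N)$ are independent, and the $\mathcal D_i$ are arbitrary. For a loss $f$ and a domain $\WW\subset\mathbb R^d$, the population and empirical objectives are
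\[
F(w)=\frac1N\sum_{i=1}^N\E_{x\sim\mathcal D_i}f(w,x),\qquad
\hF(w)=\frac1{Nn}\sum_{i=1}^N\sum_{x\in X_i}f(w,x).
\]
Let $w^*$ minimize $F$ over $\WW$. The \textit{excess risk} of an algorithm $\alg$ is $\E F(\alg(\bx))-F(w^*)$. Its \textit{communication complexity} is its number of rounds, and its \textit{gradient complexity} is its total number of evaluations of $\nabla f$.

\paragraph{Contributions.}
For convex $L$-Lipschitz losses on a domain of diameter $D$, the target excess risk is $\tO(LD\alpha)$, where
\begin{equation}\label{eq:alpha}
\alpha:=\frac1{\sqrt N}\left(\frac1{\sqrt n}+\frac{\sqrt{d\ln(2/\delta)}}{\eps n}\right).
\end{equation}
\citet{lr23} attained this rate for identically distributed silos and proved a matching lower bound for a broad class of algorithms. The main theorem of \citet[Theorem~2.1]{gao24} attains it for heterogeneous silos and $\beta$-smooth losses in $\tO(1+\sqrt{\beta D/(L\alpha)})$ rounds.

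The difficulty in that theorem is generalization. Accelerated SGD minimizes $\hF$ in this many rounds, but accelerated methods can be very unstable \citep{ak21}, so the usual route from $\hF$ to $F$ is unavailable. Gao et al.\ therefore split the data into $\lfloor\log_2 n\rfloor$ parts and solve a sequence of increasingly regularized problems on shrinking domains. They compare each computed solution with the exact regularized minimizer, which is stable.

\begin{center}
\fbox{\parbox{0.8\linewidth}{\textbf{Question.} Does one run of a private accelerated method on $\hF$ already have excess risk $\tO(LD\alpha)$?}}
\end{center}

\textbf{Contribution.} It does (Theorem~\ref{thm:main}). This gives a short proof of all the guarantees in the theorem of Gao et al., for the same range of parameters. Table~\ref{tab:compare} compares the two arguments. Our proof is complete in Section~\ref{sec:main}, including the convergence analysis of the optimizer. It cites only three textbook facts about DP.

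\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & \citet{gao24} & This paper\\
\midrule
Problems solved & $\lfloor\log_2 n\rfloor$, regularized, on disjoint data & one, unregularized\\
Solver & multi-stage accelerated SGD & accelerated SGD, one loop\\
Generalization & stability of minimizers and localization & definition of DP\\
Gradient count & case analysis over parameter regimes & one batch-size formula\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our Algorithm and Techniques.}
The algorithm is not new. It is the accelerated method of \citet{lan12} with noisy minibatch gradients, which \citet{lr23} used for federated empirical risk minimization (ERM). What is new is the proof that it generalizes (Lemma~\ref{lem:transfer}).

It is well known that if a private algorithm selects a bounded \textit{nonnegative} function, then in expectation the population mean of that function is at most $e^\eps$ times its empirical mean, plus a term of order $\delta$ \citep{dwork15,bassily16,wang16}. Applied to the loss itself, this costs about $\eps LD$, which is far too much. We apply it to the loss minus its tangent at $w^*$. This difference is nonnegative by convexity, and its empirical mean is small at any approximate minimizer of $\hF$, so a factor $e^\eps$ is harmless. The tangent is linear, so its sampling error is that of a single vector average. The splitting into tangent and Bregman divergence is taken from \citet{cly24}, who combined it with a covering argument to study non-private ERM.

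\subsection{Preliminaries}
\paragraph{Differential Privacy.}
Two data sets are \textit{adjacent} if one is obtained from the other by replacing one record.

\begin{definition}[DP and ISRL-DP \citep{dmns06,lr23}]
A randomized map $\alg$ is $(\eps,\delta)$-DP if $\mathbb P(\alg(\bx)\in S)\le e^\eps\,\mathbb P(\alg(\bx')\in S)+\delta$ for all adjacent $\bx,\bx'$ and all measurable $S$. A federated algorithm is $(\eps,\delta)$-ISRL-DP if, for every $i$ and any fixed data of the other silos, the list of messages sent by silo $i$ is an $(\eps,\delta)$-DP function of $X_i$.
\end{definition}

We use the following facts for $a,b,\gamma\in(0,1)$. The last two have been simplified using $e^a-1\le 2a$.
\begin{itemize}
\item[(P1)] \textit{Gaussian mechanism} \citep[Theorem~A.1]{dr14}. Suppose that a vector-valued statistic moves by at most $s$ in Euclidean norm between adjacent data sets. Adding $\mathcal N(0,\sigma^2\mathbf I)$ to it is $(a,b)$-DP if $\sigma>s\sqrt{2\ln(1.25/b)}/a$.
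\item[(P2)] \textit{Subsampling} \citep[Theorem~9]{bbg18}. Running an $(a,b)$-DP map on $K$ of the $n$ records, chosen uniformly without replacement, is $(2aK/n,\,b)$-DP.
\item[(P3)] \textit{Composition} \citep[Theorem~3.20]{dr14}. An adaptive composition of $R$ maps, each $(a,b)$-DP, is $(a\sqrt{2R\ln(1/\gamma)}+2Ra^2,\;Rb+\gamma)$-DP.
\end{itemize}

\paragraph{Notation and Assumptions.}
Norms are Euclidean, and $\Pi_\WW$ is the projection onto $\WW$. The notation $\tO$ hides polylogarithmic factors in the problem parameters.\footnote{These include $1/\delta$, and we write $\ln(2/\delta)$ where Gao et al.\ display $\log(1/\delta)$. Both conventions agree with their proof, whose noise variance is proportional to $\ln(2.5R/\delta)\ln(2/\delta)$. See also Remark~\ref{rem:logs}.} Our assumptions are those of \citet{gao24}.

\begin{assumption}
The set $\WW$ is closed and convex, with diameter at most $D$. For every $x$, the function $f(\cdot,x)$ is convex, $L$-Lipschitz (that is, $\|\nabla f(w,x)\|\le L$) and $\beta$-smooth on $\WW$, where $\beta>0$.
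\end{assumption}

As in their main theorem, the number $M$ of silos that take part in a round is $N$. The appendices are not needed for our theorem. Appendix~\ref{app:local} derives the same guarantees for the particular algorithm of Gao et al., and Appendix~\ref{app:partial} treats $M<N$.

\section{Single-Phase ISRL-DP Accelerated MB-SGD for Smooth Losses}\label{sec:main}
Algorithm~\ref{alg:main} runs accelerated minibatch SGD (MB-SGD) on $\hF$, with each silo adding Gaussian noise to its gradients.

\begin{algorithm}[ht]
\caption{ISRL-DP Accelerated MB-SGD \citep{lan12,lr23}}\label{alg:main}
\begin{algorithmic}[1]
\Require Data $X_1,\dots,X_N$, initial point $w_0=z_0\in\WW$, parameters $R,K,\sigma,\eta$.
\For{$r=1$ \textbf{to} $R$}
\State Server broadcasts $y_r=(1-\theta_r)w_{r-1}+\theta_r z_{r-1}$, where $\theta_r=2/(r+1)$.
\State Each silo $i$ picks a fresh uniformly random batch $J_r^i$ of $K$ of its $n$ records, without replacement.
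\State Each silo $i$ sends $g_r^i=\frac1K\sum_{x\in J_r^i}\nabla f(y_r,x)+\mathcal N(0,\sigma^2\mathbf I_d)$.
\State Server sets $g_r=\frac1N\sum_i g_r^i$, \ $z_r=\Pi_\WW(z_{r-1}-\eta r g_r)$, \ and $w_r=(1-\theta_r)w_{r-1}+\theta_r z_r$.
\EndFor
\State \textbf{return} $w_R$.
\end{algorithmic}
\end{algorithm}

Privacy will also be our source of generalization, so we aim for the slightly stronger privacy level $\eps'=\min\{\eps,1\}$, $\delta'=\min\{\delta,1/(Nn)\}$. The parameters are
\begin{equation}\label{eq:params}
R=\left\lceil\sqrt{\frac{\beta D}{L\alpha}}\right\rceil,\qquad
K=\left\lceil\frac n{\sqrt R}\right\rceil,\qquad
\sigma=\frac{16L\ell\sqrt R}{\eps' n},\qquad
\eta=\min\left\{\frac1{4\beta},\frac D{VR^{3/2}}\right\},
\end{equation}
where $\ell=\ln(3R/\delta')>1$ and $V^2=(L^2/K+d\sigma^2)/N$.

\begin{theorem}[Upper Bound for Smooth Losses]\label{thm:main}
Let $\delta\in(0,1)$ and $0<\eps\le2\ln(2/\delta)$. With the parameters~\eqref{eq:params}, Algorithm~\ref{alg:main} is $(\eps,\delta)$-ISRL-DP, and for arbitrary $\mathcal D_1,\dots,\mathcal D_N$,
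\begin{equation}\label{eq:risk}
\E F(w_R)-F(w^*)\le200\,\ell^{3/2}\cdot\frac{LD}{\sqrt N}\left(\frac1{\sqrt n}+\frac{\sqrt{d\ln(2/\delta)}}{\eps n}\right).
\end{equation}
Its communication complexity is at most
\begin{equation}\label{eq:rounds}
\frac{\sqrt{\beta D}\,N^{1/4}}{\sqrt L}\left(\min\left\{\sqrt n,\frac{\eps n}{\sqrt{d\ln(2/\delta)}}\right\}\right)^{1/2}+1.
\end{equation}
For all $d$ and $\eps$, its gradient complexity is at most
\begin{equation}\label{eq:grads}
N^{5/4}n^{1/4}(\beta D/L)^{1/2}+2Nn+(Nn)^{9/8}(\beta D/L)^{1/4}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the original statement]
These are the three bounds of \citet[Theorem~2.1]{gao24}. There, \eqref{eq:rounds} and~\eqref{eq:grads} carry additional logarithmic factors, and~\eqref{eq:grads} is stated for $d=\Theta(n)$ and $\eps=\Theta(1)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}
We need three lemmas. The first is the main step, and it holds for every private algorithm.

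\begin{lemma}[From empirical to population risk]\label{lem:transfer}
Let $w=\alg(\bx)\in\WW$, where $\alg$ is $(\eps,\delta)$-DP. Then
\[
\E F(w)-F(w^*)\le e^\eps\left(\E\big[\hF(w)-\hF(w^*)\big]+\frac{LD}{\sqrt{Nn}}\right)+2LD\delta .
\]
\end{lemma}

\begin{proof}
By convexity and Lipschitzness, for $v\in\WW$,
\[
B(v,x):=f(v,x)-f(w^*,x)-\ip{\nabla f(w^*,x)}{v-w^*}\in[0,2LD].
\]
Let $x$ be the record in a fixed position of $\bx$. Let $\bx'$ be $\bx$ with $x$ replaced by an independent copy $x'$. Condition on $(\bx,x')$, apply the definition of DP to the sets $\{v:B(v,x')>t\}$, and integrate over $t\in[0,2LD]$. This gives
\[
\E B(w,x')\le e^\eps\,\E B(\alg(\bx'),x')+2LD\delta=e^\eps\,\E B(w,x)+2LD\delta,
\]
where the equality holds because $(\bx',x')$ and $(\bx,x)$ have the same law. Since $x'$ is independent of $w$, averaging over the $Nn$ positions yields
\[
\E\big[F(w)-F(w^*)-\ip{\nabla F(w^*)}{w-w^*}\big]\le e^\eps\,\E\big[\hF(w)-\hF(w^*)-\ip{\nabla\hF(w^*)}{w-w^*}\big]+2LD\delta .
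\]
By optimality of $w^*$, the number $\E\ip{\nabla F(w^*)}{w-w^*}$ is nonnegative. We may therefore add it to the left side and add $e^\eps$ times it to the right side. With $\xi=\nabla F(w^*)-\nabla\hF(w^*)$, we get
\begin{equation}\label{eq:key}
\E F(w)-F(w^*)\le e^\eps\,\E\big[\hF(w)-\hF(w^*)+\ip{\xi}{w-w^*}\big]+2LD\delta .
\end{equation}
The vector $\xi$ is an average of $Nn$ independent centered vectors, each with second moment at most $L^2$. Hence $\E\|\xi\|^2\le L^2/(Nn)$, and $\E\ip{\xi}{w-w^*}\le D\,\E\|\xi\|\le LD/\sqrt{Nn}$.
\end{proof}

Each record was compared only with a copy of itself, which is why heterogeneity has no cost. The other two lemmas are standard, and we prove them for completeness. The privacy calculation follows \citet{bst14} and \citet{lr23}.

\begin{lemma}[Privacy]\label{lem:privacy}
For any $R\ge1$, with $K$ and $\sigma$ as in~\eqref{eq:params}, the list of all messages $(g_r^i)_{r,i}$ is an $(\eps',\delta')$-DP function of $\bx$.
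\end{lemma}

\begin{proof}
Fix the messages sent before round $r$. They determine $y_r$, and the $N$ messages of round $r$ are then independent. Replacing a record of silo $i$ affects only $g_r^i$, and it moves the average gradient of a batch by at most $2L/K$. Put
\[
b=\frac{\delta'}{2R},\qquad a=\frac{2L}{K}\cdot\frac{\sqrt{2\ell}}{\sigma}=\frac{\eps' n}{4K\sqrt{2R\ell}} .
\]
Then $a<1$ because $K\sqrt R\ge n$. By (P1) and (P2), the round is $(\eps'/\sqrt{8R\ell},\,b)$-DP. By (P3) with $\gamma=\delta'/2$, the $R$ rounds together are $(\eps'/2+\eps'^2/(4\ell),\,\delta')$-DP, and hence $(\eps',\delta')$-DP.
\end{proof}

\begin{lemma}[Convergence; \citealp{lan12}]\label{lem:opt}
Fix $\bx$ and $u\in\WW$. Suppose that, given the past, $\nu_r=g_r-\nabla\hF(y_r)$ has mean zero and second moment at most $V^2$. With $\eta$ as in~\eqref{eq:params},
\[
\E\hF(w_R)-\hF(u)\le\frac{4\beta D^2}{R^2}+\frac{2DV}{\sqrt R}.
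\]
\end{lemma}

\begin{proof}
Let $\Phi_r=\frac{r(r+1)}2\big(\hF(w_r)-\hF(u)\big)+\frac1{2\eta}\|z_r-u\|^2$. Fix $r\ge1$ and put $s=z_r-z_{r-1}$, so that $w_r-y_r=\theta_rs$. Let $h$ be the tangent of $\hF$ at $y_r$. By smoothness, and because $h$ is affine and $h\le\hF$,
\[
\hF(w_r)\le h(w_r)+\frac{\beta\theta_r^2}2\|s\|^2
\le(1-\theta_r)\hF(w_{r-1})+\theta_r\hF(u)+\theta_r\ip{g_r-\nu_r}{z_r-u}+\frac{\beta\theta_r^2}2\|s\|^2 .
\]
The optimality condition for the projection defining $z_r$ gives
\[
r\ip{g_r}{z_r-u}\le\frac1{2\eta}\big(\|z_{r-1}-u\|^2-\|z_r-u\|^2-\|s\|^2\big).
\]
Multiply the first display by $r(r+1)/2$ and insert the second. Since $\beta\le1/(4\eta)$,
\[
\Phi_r-\Phi_{r-1}\le-r\ip{\nu_r}{z_r-u}-\frac{\|s\|^2}{4\eta}\le-r\ip{\nu_r}{z_{r-1}-u}+\eta r^2\|\nu_r\|^2 .
\]
The last inner product has mean zero, so $\E\Phi_R\le D^2/(2\eta)+\eta V^2\sum_{r\le R}r^2$. Dividing by $R(R+1)/2$ gives $\E\hF(w_R)-\hF(u)\le D^2/(\eta R^2)+\eta RV^2$. Now substitute the value of $\eta$.
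\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Privacy.} The transcript of each silo and the output $w_R$ are functions of the list of all messages. By Lemma~\ref{lem:privacy}, the algorithm is $(\eps,\delta)$-ISRL-DP and $w_R$ is $(1,1/(Nn))$-DP.

\textbf{Excess risk.} Given $\bx$ and the past, the messages $g_r^i$ are independent. Each is an unbiased estimate of its silo's empirical gradient, with variance at most $L^2/K+d\sigma^2$. So Lemma~\ref{lem:opt} applies. Taking $u=w^*$ and using $KR\ge n$,
\[
\E\big[\hF(w_R)-\hF(w^*)\big]\le4LD\alpha+\frac{2LD}{\sqrt{Nn}}+\frac{32LD\ell\sqrt d}{\eps' n\sqrt N}\le70\,\ell^{3/2}LD\alpha .
\]
The last step uses $\eps/\eps'=\max\{1,\eps\}\le2\ln(2/\delta)\le2\sqrt{\ell\ln(2/\delta)}$. Lemma~\ref{lem:transfer}, with privacy parameters $(1,1/(Nn))$, bounds the excess risk by $(71e+2)\,\ell^{3/2}LD\alpha$. This proves~\eqref{eq:risk}.

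\textbf{Communication and gradient complexity.} The inequality $R\le1+\sqrt{\beta D/(L\alpha)}$ gives~\eqref{eq:rounds}. The algorithm evaluates $NRK\le NR+Nn\sqrt R$ gradients, and $R\le1+(\beta D/L)^{1/2}(Nn)^{1/4}$ gives~\eqref{eq:grads}.
\end{proof}

\begin{remark}[Logarithmic factors]\label{rem:logs}
Full batches give a sharper risk bound in the same number of rounds. Take $K=n$ and $\sigma=4L\Lambda\sqrt R/n$, where $\Lambda=\max\{\sqrt{\ln(2/\delta)}/\eps,\sqrt{\ln(2Nn)}\}$. By \citet{bs16}, an adaptive composition of $R$ Gaussian mechanisms of sensitivity $s$ is $(\rho+2\sqrt{\rho\ln(1/b)},\,b)$-DP for all $b\in(0,1]$, where $\rho=Rs^2/(2\sigma^2)$. Here $\rho=1/(8\Lambda^2)$, so the messages are both $(\eps,\delta)$-DP and $(1,1/(Nn))$-DP. Lemmas~\ref{lem:transfer} and~\ref{lem:opt} then give excess risk
\[
O\left(LD\alpha+\frac{LD\sqrt{d\ln(2Nn)}}{n\sqrt N}\right)
\]
with no hidden logarithms. This is $O(LD\alpha)$ when $\eps\le1$ and $\delta\le1/(Nn)$.
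\end{remark}

\section{Concluding Remarks and Open Questions}
For convex losses, a private algorithm that nearly minimizes the empirical risk also nearly minimizes the population risk, whether or not the records are identically distributed. The theorem of \citet{gao24} thus follows from the standard analysis of accelerated SGD.

Two questions remain. (1) Gao et al.\ ask whether optimal risk is possible with $O(Nn)$ gradient evaluations. By Lemma~\ref{lem:transfer}, for $\eps\le1$ and $\delta\le1/\sqrt{Nn}$ it is enough to answer this for ERM. (2) Lemma~\ref{lem:transfer} bounds the expected risk. Does a comparable bound hold with high probability for every private algorithm that is empirically accurate with high probability?

\begin{thebibliography}{99}

\bibitem[Asi et al.(2024)]{alt24}
H.~Asi, D.~Liu, and K.~Tian. Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. arXiv:2406.02789, 2024.

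\bibitem[Attia and Koren(2021)]{ak21}
A.~Attia and T.~Koren. Algorithmic instabilities of accelerated gradient descent. In \emph{NeurIPS}, 2021.

\bibitem[Balle et al.(2018)]{bbg18}
B.~Balle, G.~Barthe, and M.~Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In \emph{NeurIPS}, 2018. arXiv:1807.01647.

\bibitem[Bassily et al.(2014)]{bst14}
R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.

\bibitem[Bassily et al.(2016)]{bassily16}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem[Bassily et al.(2019)]{bftt19}
R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. In \emph{NeurIPS}, 2019.

\bibitem[Bun and Steinke(2016)]{bs16}
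M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Carmon et al.(2024)]{cly24}
D.~Carmon, R.~Livni, and A.~Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. In \emph{AISTATS}, 2024. arXiv:2311.05398.

\bibitem[Choquette-Choo et al.(2024)]{cgt24}
C.~A. Choquette-Choo, A.~Ganesh, and A.~Thakurta. Optimal rates for $O(1)$-smooth DP-SCO with a single epoch and large batches. arXiv:2406.02716, 2024.

\bibitem[Dwork and Roth(2014)]{dr14}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[Dwork et al.(2006)]{dmns06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Dwork et al.(2015)]{dwork15}
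C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

\bibitem[Feldman et al.(2020)]{fkt20}
V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. In \emph{STOC}, 2020.

\bibitem[Gao et al.(2024)]{gao24}
C.~Gao, A.~Lowy, X.~Zhou, and S.~J. Wright. Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses. arXiv:2407.09690, 2024.

\bibitem[Ghadimi and Lan(2013)]{gl13}
S.~Ghadimi and G.~Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: Shrinking procedures and optimal algorithms. \emph{SIAM Journal on Optimization}, 23(4), 2013.

\bibitem[Lan(2012)]{lan12}
G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133, 2012.

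\bibitem[Lowy(2026)]{lowy26}
A.~Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460, 2026.

\bibitem[Lowy and Razaviyayn(2023)]{lr23}
A.~Lowy and M.~Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. In \emph{ICLR}, 2023. arXiv:2106.09779.

\bibitem[Reshef and Levy(2024)]{rl24}
R.~Reshef and K.~Y. Levy. Private and federated stochastic convex optimization: Efficient strategies for centralized systems. arXiv:2407.12396, 2024.

\bibitem[Wang et al.(2016)]{wang16}
Y.-X. Wang, J.~Lei, and S.~E. Fienberg. Learning with differential privacy: Stability, learnability and the sufficiency and necessity of ERM principle. \emph{Journal of Machine Learning Research}, 17, 2016.

\end{thebibliography}

\appendix

\section{Further Discussion of Related Work}
\paragraph{DP Optimization.}
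Privacy has long been used to bound the generalization error of the loss itself \citep{bst14,wang16}, but the resulting rates for convex problems are suboptimal. \citet{bftt19} obtained the optimal central rate through uniform stability, and \citet{fkt20} introduced the localization scheme on which Gao et al.\ build. \citet{alt24} gave a version of localization at the population level, which is also used in recent work such as \citet{lowy26}. That version still solves a sequence of regularized problems on disjoint data. \citet{cgt24} analyze an accelerated single-epoch method in the central model, using recursive gradients and correlated noise. They need $\beta=O(L/D)$, and their $n^{1/4}$ round bound needs the unconstrained minimizer to lie in $\WW$.

The argument closest to Lemma~\ref{lem:transfer} is that of \citet{cly24}. They control the linear term as we do. They control the Bregman divergence by Bernstein's inequality on a net, which costs $\tO(d/m)$ for $m$ samples. Replacing the net by privacy removes this dependence on the dimension. We are not aware of an earlier statement of the resulting lemma.

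\paragraph{DP Federated Learning.}
For heterogeneous silos, \citet{lr23} bounded the population risk of a one-pass accelerated method, at a suboptimal rate. For the multi-pass method, which is essentially Algorithm~\ref{alg:main}, they bounded only the empirical risk. \citet{rl24} obtain linear gradient complexity with an untrusted server, using a number of rounds that is linear in the local sample size.

\section{The Localized Algorithm}\label{app:local}
\citet{gao24} phrase their theorem for their own algorithm. We show here that~\eqref{eq:key} covers that algorithm too, again with no stability argument.

Let $n\ge2$ and $v_0\in\WW$. The algorithm has phases $i=1,\dots,\tau=\lfloor\log_2n\rfloor$. Phase $i$ takes $n_i=\lfloor n/2^i\rfloor$ unused records from each silo and sets $\lambda_i=2^{(i-1)p}\lambda$, where $p\ge3$. It computes an approximate empirical minimizer $v_i$ of
\[
f_i(w,x)=f(w,x)+\tfrac{\lambda_i}2\|w-v_{i-1}\|^2\quad\text{over}\quad\WW_i=\{w\in\WW:\|w-v_{i-1}\|\le2L/\lambda_i\}.
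\]
The solver is the multi-stage method of \citet{gl13}, started at $v_{i-1}$. We feed it noisy minibatch gradients formed as in Algorithm~\ref{alg:main}. Ghadimi and Lan prove the following, for a universal constant $C$. On a $\mu$-strongly convex, $\beta'$-smooth objective with initial gap at most $\Delta$, given unbiased gradients of variance at most $V^2$, the method reaches expected gap $\zeta$ within $C\big(\sqrt{\beta'/\mu}\,\ln(2+\Delta/\zeta)+V^2/(\mu\zeta)\big)$ iterations.

\begin{proposition}
For suitable parameters, the localized algorithm is $(\eps,\delta)$-ISRL-DP and satisfies \eqref{eq:risk}, \eqref{eq:rounds} and~\eqref{eq:grads} up to logarithmic factors.
\end{proposition}

\begin{proof}
Take $\lambda=L\alpha/D$. Allow each phase $T=\lceil2C\sqrt{1+\beta/\lambda}\,\ln(2+1/\alpha)\rceil=\tO(R)$ rounds. Define $K_i,\sigma_i,V_i$ as in~\eqref{eq:params}, with $(n_i,T)$ in place of $(n,R)$ and with $\eps',\delta'$ unchanged. The complexity bounds follow as before. The proof of Lemma~\ref{lem:privacy} shows that each phase is $(\eps',\delta')$-DP. Each record is used in only one phase, so the algorithm is ISRL-DP.

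For the risk we may assume $\alpha\le1$, so that $\WW_1=\WW$. Each phase has initial gap at most $LD$, and $V_i^2/T=\tO(4^iL^2\alpha^2)$. Since $\lambda_i\ge8^{i-1}\lambda$, phase $i$ reaches expected empirical gap
\[
\zeta_i=\max\{LD\alpha,\;2CV_i^2/(\lambda_iT)\}=\tO(LD\alpha).
\]
Let $G_i=F+\frac{\lambda_i}2\|\cdot-v_{i-1}\|^2$, let $u_i$ minimize $G_i$ over $\WW_i$, and put $\Gamma_i=\E[G_i(v_i)-G_i(u_i)]$. Conditionally on $v_{i-1}$, apply~\eqref{eq:key} to $f_i$, which is $3L$-Lipschitz on $\WW_i$. The regularizer cancels in $\xi$, so $\E\|\xi\|^2\le L^2/(Nn_i)$. Strong convexity gives $\frac{\lambda_i}2\E\|v_i-u_i\|^2\le\Gamma_i$. By Young's inequality,
\[
\Gamma_i\le e\zeta_i+e\,\E\big[\|\xi\|\,\|v_i-u_i\|\big]+6LD\delta'\le e\zeta_i+\frac{e^2L^2}{\lambda_iNn_i}+\frac{\Gamma_i}2+6LD\delta' .
\]
Hence $\Gamma_i=\tO(LD\alpha)$. Finally, $F\le G_i$, $G_1(u_1)\le F(w^*)+\lambda D^2/2$, and $G_i(u_i)\le F(v_{i-1})$. Therefore $\E F(v_\tau)-F(w^*)\le\lambda D^2/2+\sum_i\Gamma_i=\tO(LD\alpha)$.
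\end{proof}

\section{Partial Participation}\label{app:partial}
Suppose that in each round only a fresh uniformly random set of $M<N$ silos responds, and that the server averages their messages. Let $\alpha_M$ be~\eqref{eq:alpha} with $M$ in place of $N$.

Lemma~\ref{lem:privacy} holds conditionally on the sets of responding silos. Lemma~\ref{lem:opt} holds with $V^2=(L^2+L^2/K+d\sigma^2)/M$, where the new term $L^2/M$ comes from sampling the silos. The proof of Theorem~\ref{thm:main} therefore gives excess risk $\tO(LD\alpha_M)$ with
\[
R=\left\lceil\max\left\{\sqrt{\frac{\beta D}{L\alpha_M}},\;\frac1{M\alpha_M^2}\right\}\right\rceil,
\qquad\text{where}\quad\frac1{M\alpha_M^2}\le\min\left\{n,\frac{\eps^2n^2}{d\ln(2/\delta)}\right\}.
\]

The appendix of \citet[Theorem~C.1]{gao24} states this extension with $\eps^2n/(d\ln(1/\delta))$ in place of $1/(M\alpha_M^2)$. For arbitrarily heterogeneous silos, no algorithm achieves that, as the following example shows. Their main theorem, which has $M=N$, is not affected.

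Let $\WW$ be the unit ball, let $q$ be a unit vector, and let $f(w,x)=x\ip{q}{w}$. Let $\mathcal D_i$ be the point mass at $s_i$, where $s_1,\dots,s_N$ are independent uniform signs with average $\bar s$. Then $F(w)-F(w^*)=|\bar s|+\bar s\ip{q}{w}$. By H\"older's inequality, $\E|\bar s|\ge(\E\bar s^2)^{3/2}/(\E\bar s^4)^{1/2}\ge1/\sqrt{3N}$. In $R$ rounds at most $MR$ silos respond, and the output $w$ is independent of the remaining signs. Thus $\E[\bar s\ip{q}{w}]\ge-\sqrt{MR}/N$. If $MR\le N/12$, some choice of signs therefore forces excess risk at least $1/\sqrt{12N}$.

Now take $M=1$, $N=\lceil\sqrt n\rceil$, $d=n$, $\beta=\eps=1$ and $\delta=1/n$. With $\tO(n^{1/4})$ rounds the excess risk is $\Omega(n^{-1/4})$, whereas $\alpha_M=\tO(n^{-1/2})$. More generally, taking $N=12MR$ shows that $\widetilde\Omega(1/(M\alpha_M^2))$ rounds are necessary in any bound that holds for all $N>M$.

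\end{document}
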